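# A Short Proof of the Generalization Bound for Labeled and Unlabeled Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pentina and Lampert bounded the average risk of a multi-task learner that receives labels for only some of its tasks and uses unlabeled data to choose and weight them. Most of their proof deals with the dependence created by sampling the labeled points without replacement. We give a short proof of the same bound, with the same constants, in which only independent variables need to be concentrated. We generate each labeled set by picking one point from each of several random blocks. The theorem then follows from two applications of one elementary lemma.

## 1 Introduction

In *multi-task learning with labeled and unlabeled tasks* [12], a learner must solve $T$ classification problems but can afford annotation for only $k$ of them. After inspecting unlabeled samples, it decides which tasks to annotate and how much each of these should contribute to the solution of every task. The main theorem of Pentina and Lampert [12] bounds the resulting average risk in terms of these decisions.

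The difficulty is that the points to be labeled are part of the data on which the decisions were based. Conditioning on that data fixes the decisions, but turns each labeled set into a sample without replacement. The original proof handles this with a Doob martingale over $k$ random permutations and a comparison with sampling with replacement. Two further arguments lead from the unlabeled samples back to the distributions. One uses a refined concentration inequality to obtain uniformity over all weights, and the other imports a bound for estimating discrepancies.

In this work we show that none of these four ingredients is needed. First, a uniformly random subset can be produced by forming random blocks and picking one point from each. Given the blocks, the picks are exactly independent. Second, transfer between two tasks can be controlled by a single sum of independent terms that does not involve the weights. The same lemma covers both situations. Its proof uses only the ordinary bounded differences inequality and the lemmas of Sauer and Massart.

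### 1.1 Related Work

The only earlier proof of the theorem that we know is that of [12]. Besides symmetrization and the lemmas of Sauer and Massart, it relies on McDiarmid's martingale inequality [10], Hoeffding's comparison theorem [6, 14], an inequality of Maurer [9], and the discrepancy estimate of Ben-David et al. [1]. From [12] we keep the idea of conditioning on the unlabeled data. Our Lemma 1 is a standard calculation, essentially the independent-sample version of the one that produces the two mixed norms there. Weighted bounds with fixed weights appear already in [1].

Sampling without replacement is a central topic of transductive learning, where it is usually treated by dedicated concentration inequalities [3, 14, 15]. The block construction that we use instead is also old. It is the equal-probability case of the random group method of Rao, Hartley and Cochran [13]. Catoni [2] derives transductive VC bounds by the closely related device of independent cyclic shifts within blocks. Our contribution is to use this construction to separate the learner's choice of weights from the randomness of the labeled sets.

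Discrepancy and the associated triangle inequalities come from domain adaptation [1, 8]. Our second step fixes one of the two hypotheses in the discrepancy, as is done in [7, 16]. Recently, Guo et al. [5] analyzed queries and weights chosen from unlabeled data for a single target task. Their argument uses the conditional independence of the labels given the inputs. In the present setting the labels are deterministic, and the randomness lies in which of them are revealed.

## 2 The Bound for Labeled and Unlabeled Tasks

Task $t\in\{1,\dots,T\}$ consists of a distribution $D_t$ on $\mathcal X$ and a labeling function $f_t:\mathcal X\to\{-1,1\}$. Let $\mathcal H$ be a class of functions $\mathcal X\to\{-1,1\}$ of VC dimension $d$, let $\ell$ be the $0/1$-loss, and put
$$\operatorname{er}_t(h)=\mathbb E_{x\sim D_t}\,\ell(h(x),f_t(x)),\qquad \lambda_{ti}=\min_{h\in\mathcal H}\big(\operatorname{er}_t(h)+\operatorname{er}_i(h)\big).$$

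The learner observes independent samples $S_t=(x^t_1,\dots,x^t_n)\sim D_t^n$. Independently of these and of each other, a uniformly random set of $m\le n$ positions is drawn for every task. The points in these positions form $\overline S_t$, and their labels are revealed if task $t$ is selected. Define
$$\widehat{\operatorname{er}}_i(h)=\frac1m\sum_{x\in\overline S_i}\ell(h(x),f_i(x)),\qquad \widehat{\operatorname{er}}_{S_i}(h,h')=\frac1n\sum_{j=1}^n\ell(h(x^i_j),h'(x^i_j)),$$
$$\operatorname{disc}(S_t,S_i)=\max_{h,h'\in\mathcal H}\big|\widehat{\operatorname{er}}_{S_t}(h,h')-\widehat{\operatorname{er}}_{S_i}(h,h')\big|.$$

A *selection rule* maps $\mathbf S=(S_1,\dots,S_T)$ to a set $I$ of $k$ tasks and probability vectors $\alpha^1,\dots,\alpha^T$ supported on $I$. The passive setting is the case of constant $I$. Write $\widehat{\operatorname{er}}_{\alpha^t}=\sum_{i\in I}\alpha^t_i\,\widehat{\operatorname{er}}_i$ and
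$$\|\alpha\|_{2,1}=\sum_{t=1}^T\sqrt{\sum_{i\in I}(\alpha^t_i)^2},\qquad \|\alpha\|_{1,2}=\sqrt{\sum_{i\in I}\Big(\sum_{t=1}^T\alpha^t_i\Big)^2}.$$

We make the usual measurability assumptions and take $1\le d\le km$. The latter condition is implicit in [12]; see Section 3.

**Theorem 1** (Pentina and Lampert [12])**.** *For every selection rule and every $\delta\in(0,1)$, with probability at least $1-\delta$, all $h_1,\dots,h_T\in\mathcal H$ satisfy*
$$
\begin{aligned}
\frac1T\sum_{t=1}^T\operatorname{er}_t(h_t)\le{}&\frac1T\sum_{t=1}^T\widehat{\operatorname{er}}_{\alpha^t}(h_t)+\frac1T\sum_{t=1}^T\sum_{i\in I}\alpha^t_i\big(\operatorname{disc}(S_t,S_i)+\lambda_{ti}\big)\\
&+\frac AT\|\alpha\|_{2,1}+\frac BT\|\alpha\|_{1,2}+C+D,
\end{aligned}\tag{1}
$$
*where*
$$A=\sqrt{\frac{2d\log(ekm/d)}m},\qquad B=\sqrt{\frac{\log(4/\delta)}{2m}},$$
$$C=\sqrt{\frac{8(\log T+d\log(enT/d))}n}+\sqrt{\frac2n\log\frac4\delta},\qquad D=2\sqrt{\frac{2d\log(2n)+2\log T+\log(4/\delta)}n}.$$

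**Proof Sketch** (Appendix B contains the complete argument). Shuffle each $S_i$, cut off $m$ blocks of $\lfloor n/m\rfloor$ points, and form $\overline S_i$ by picking one point per block. Let $\widetilde{\operatorname{er}}_i(h)$ be the error of $h$ on the union of the blocks, which contains at least half of $S_i$.

**Step 1.** Given the samples and the blocks, the weights are constant, the $km$ labeled points are independent, and $\widehat{\operatorname{er}}_i$ has mean $\widetilde{\operatorname{er}}_i$. A weighted VC bound for independent points (Lemma 1) lets us pass from $\widetilde{\operatorname{er}}$ to $\widehat{\operatorname{er}}$ at the cost of exactly the two mixed-norm terms.

**Step 2.** Let $h^*$ attain $\lambda_{ti}$. The statistic
$$\widetilde{\operatorname{er}}_i(h)+\widehat{\operatorname{er}}_{S_t}(h,h^*)-\widehat{\operatorname{er}}_{S_i}(h,h^*)$$
is at most $\widetilde{\operatorname{er}}_i(h)+\operatorname{disc}(S_t,S_i)$, and its mean is at least $\operatorname{er}_t(h)-\lambda_{ti}$. By the same lemma, with high probability it falls below its mean by at most $C+D$, for all $t$, $i$ and $h$. Averaging with the weights $\alpha^t_i/T$ and using Step 1 gives (1). ∎

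## 3 Explanation and Interpretation

The proof works because $\widetilde{\operatorname{er}}_i$ plays two roles. It is the *expected* error of the independent picks, and it is the *empirical* error of an i.i.d. sample of size at least $n/2$. Since the picks are independent, symmetrization applies to them directly and hypotheses are counted on only $km$ points. This is why $A$ does not depend on $n$. No supremum over weights is needed either, because inequalities that hold for all pairs $(t,i)$ can be averaged with arbitrary data-dependent weights.

The shorter argument loses nothing. For $n\ge d$ it proves (1) with $C+D$ replaced by
$$R=\sqrt{\frac{12\,d\log(2en/d)}n}+\sqrt{\frac{3\log(4T^2/\delta)}n},\tag{2}$$
and $R\le C+D$ whenever $D\le 1$.

Our statement spells out two conventions of [12]. The first is that the selection rule is arbitrary but fixed before the data are drawn. This is how the original proof uses the requirement that $I$ and $\alpha$ be determined by the unlabeled data.

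The second is $d\le km$, which the original proof needs when it applies Sauer's lemma to $km$ points. Some such condition is unavoidable. Take $T=k=1$, let $D_1$ be uniform on $d$ points, let $\mathcal H$ contain all their labelings, and set $m=\lceil d/e\rceil$. The hypothesis that is correct only on $\overline S_1$ has risk at least $1-m/d$. For this hypothesis the right-hand side of (1) equals $A+B+C+D$, which tends to zero if first $n\to\infty$ and then $d\to\infty$.

## 4 Conclusion

We derived the bound of Pentina and Lampert from two applications of a weighted VC bound for independent points. Random blocks remove the dependence between the labeled examples, and one statistic per pair of tasks accounts for both transfer and estimation from the unlabeled data.

## Appendix A. Preliminaries

We use three textbook facts. Throughout, $\|\cdot\|$ is the Euclidean norm and $\sigma_1,\sigma_2,\dots$ are independent uniform signs.

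- **Bounded differences** [10]. Let $\Phi$ be a function of $N$ independent variables that changes by at most $c_j$ when only the $j$-th variable changes. Then $\Phi\le\mathbb E\Phi+\|c\|\sqrt{\log(1/\eta)/2}$ with probability at least $1-\eta$.
- **Sauer's lemma** [4, 11]. On any $N\ge d$ points, $\mathcal H$ induces at most $(eN/d)^d$ labelings.
- **Massart's lemma** [11]. Every finite $V\subset\mathbb R^N$ satisfies $\mathbb E\max_{v\in V}\sum_j\sigma_jv_j\le\sqrt{2\log|V|}\,\max_{v\in V}\|v\|$.

**Lemma 1.** *Let $x_1,\dots,x_N$ be independent random points, not necessarily identically distributed, with $N\ge d$. Fix functions $g_j:\mathcal X\times\{-1,1\}\to[0,1]$ and finitely many vectors $w^s\in[0,\infty)^N$, and set*
$$G_s(h)=\sum_{j=1}^Nw^s_j\,g_j(x_j,h(x_j)).$$
*Then for every $\eta\in(0,1)$, with probability at least $1-\eta$,*
$$\sum_s\sup_{h\in\mathcal H}\big(\mathbb EG_s(h)-G_s(h)\big)\le\sqrt{2d\log\frac{eN}d}\,\sum_s\|w^s\|+\sqrt{\frac{\log(1/\eta)}2}\,\Big\|\sum_sw^s\Big\|.$$

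*Proof.* Changing $x_j$ changes the left-hand side by at most $\sum_sw^s_j$. The bounded differences inequality gives the last term, and it remains to bound the expectation of each supremum.

Write $g_j(x,y)=a_j(x)+b_j(x)y$, where $|b_j|\le\frac12$, and let $(x'_j)$ be an independent copy of $(x_j)$. By Jensen's inequality and the symmetry between $x_j$ and $x'_j$,
$$
\begin{aligned}
\mathbb E\sup_h\big(\mathbb EG_s(h)-G_s(h)\big)
&\le\mathbb E\sup_h\sum_j\sigma_jw^s_j\big(g_j(x'_j,h(x'_j))-g_j(x_j,h(x_j))\big)\\
&\le2\,\mathbb E\sup_h\sum_j\sigma_jw^s_j\,b_j(x_j)h(x_j).
\end{aligned}
$$
The terms containing $a_j$ drop out because they do not involve $h$ and have mean zero. Given the points, there are at most $(eN/d)^d$ vectors $\big(w^s_jb_j(x_j)h(x_j)\big)_j$, each of norm at most $\|w^s\|/2$. Massart's lemma therefore bounds the last line by $\|w^s\|\sqrt{2d\log(eN/d)}$. ∎

## Appendix B. Proof of Theorem 1

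If $n<4d$, then $D^2>2\log2>1$ and (1) is trivial. We prove (1) with $R$ from (2) in place of $C+D$ for all $n\ge d$, and then check that $R\le C+D$ for $n\ge4d$.

Let $r=\lfloor n/m\rfloor$, so that $n/2\le mr\le n$. For every task $i$, draw a uniform permutation $\pi_i$ of $\{1,\dots,n\}$. For $j=1,\dots,m$, draw $u_{ij}$ uniformly from the block $\{(j-1)r+1,\dots,jr\}$. All these draws are independent of each other and of $\mathbf S$.

For any values of the $u_{ij}$, the set $\{\pi_i(u_{i1}),\dots,\pi_i(u_{im})\}$ is the image of a fixed $m$-element set under a uniform permutation, so it is a uniform $m$-element set. We may therefore take
$$\overline S_i=\big(x^i_{\pi_i(u_{i1})},\dots,x^i_{\pi_i(u_{im})}\big)$$
without changing the joint distribution of the quantities in (1). Write $\boldsymbol\pi=(\pi_1,\dots,\pi_T)$ and
$$\widetilde{\operatorname{er}}_i(h)=\mathbb E\big[\widehat{\operatorname{er}}_i(h)\mid\mathbf S,\boldsymbol\pi\big]=\frac1{mr}\sum_{p=1}^{mr}\ell\big(h(x^i_{\pi_i(p)}),f_i(x^i_{\pi_i(p)})\big).$$

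### B.1 Relate $\widetilde{\operatorname{er}}_i$ to $\widehat{\operatorname{er}}_i$

Condition on $\mathbf S$ and $\boldsymbol\pi$. Then $I$ and $\alpha$ are fixed, and the $km$ points $x^i_{\pi_i(u_{ij})}$ with $i\in I$ are independent. Apply Lemma 1 to these points with
$$g_{ij}(x,y)=\ell(y,f_i(x)),\qquad w^t_{ij}=\frac{\alpha^t_i}{Tm},\qquad\eta=\frac\delta4.$$
Here $G_t=\widehat{\operatorname{er}}_{\alpha^t}/T$, and
$$\sum_t\|w^t\|=\frac{\|\alpha\|_{2,1}}{T\sqrt m},\qquad\Big\|\sum_tw^t\Big\|=\frac{\|\alpha\|_{1,2}}{T\sqrt m}.$$
So with probability at least $1-\delta/4$, conditionally and hence unconditionally, all $h_1,\dots,h_T$ satisfy
$$\frac1T\sum_t\sum_{i\in I}\alpha^t_i\,\widetilde{\operatorname{er}}_i(h_t)\le\frac1T\sum_t\widehat{\operatorname{er}}_{\alpha^t}(h_t)+\frac AT\|\alpha\|_{2,1}+\frac BT\|\alpha\|_{1,2}.\tag{3}$$

### B.2 Relate $\operatorname{er}_t$ to $\widetilde{\operatorname{er}}_i$

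Now condition on $\boldsymbol\pi$ only, which leaves the distribution of $\mathbf S$ unchanged. Fix $t,i\in\{1,\dots,T\}$ and a nonrandom $h^*\in\mathcal H$ that attains $\lambda_{ti}$. (If the minimum is only an infimum, use an $\varepsilon$-minimizer and let $\varepsilon\downarrow0$ in the final bound.) Define
$$G(h)=\widetilde{\operatorname{er}}_i(h)+\widehat{\operatorname{er}}_{S_t}(h,h^*)-\widehat{\operatorname{er}}_{S_i}(h,h^*).$$
The definition of discrepancy gives $G(h)\le\widetilde{\operatorname{er}}_i(h)+\operatorname{disc}(S_t,S_i)$. The triangle inequality for $\ell$ gives
$$
\begin{aligned}
\mathbb EG(h)&=\operatorname{er}_i(h)+D_t(h\ne h^*)-D_i(h\ne h^*)\\
&\ge\operatorname{er}_i(h)+\big(\operatorname{er}_t(h)-\operatorname{er}_t(h^*)\big)-\big(\operatorname{er}_i(h)+\operatorname{er}_i(h^*)\big)=\operatorname{er}_t(h)-\lambda_{ti}.
\end{aligned}
$$

For $t\ne i$, each of the $2n$ independent points $x$ of $S_t$ and $S_i$ contributes to $G(h)$ a term that depends only on $x$ and $h(x)$. This term lies in a fixed interval. The interval has length $\frac1n+\frac1{mr}$ for the $mr$ points in the blocks of $S_i$, and length $\frac1n$ for all other points. Up to an additive constant, $G$ thus has the form required by Lemma 1, with these lengths as the single weight vector $w$, and
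$$\|w\|^2=\frac4n+\frac1{mr}\le\frac6n.$$
For $t=i$ we have $G=\widetilde{\operatorname{er}}_i$, which has this form with only $n$ points and $\|w\|^2=\frac1{mr}\le\frac2n$.

In both cases, Lemma 1 with $\eta=\delta/(4T^2)$ yields $\sup_h(\mathbb EG(h)-G(h))\le R$. By a union bound over the $T^2$ pairs, with probability at least $1-\delta/4$, all $t$, $i$ and $h$ satisfy
$$\operatorname{er}_t(h)\le\widetilde{\operatorname{er}}_i(h)+\operatorname{disc}(S_t,S_i)+\lambda_{ti}+R.\tag{4}$$

### B.3 Combine the bounds

With probability at least $1-\delta/2$, both (3) and (4) hold. Put $h=h_t$ in (4), multiply by $\alpha^t_i/T$, sum over $t$ and $i\in I$, and apply (3). This proves (1) with $R$ in place of $C+D$.

It remains to compare the constants for $n\ge4d$. Let $L=\log(2en/d)$ and $b=\log(4T^2/\delta)$. Since $en/d\ge4$ and $2n\ge e^2$, both $\log(en/d)$ and $\log(2n)$ are at least $\frac23L$. Hence
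$$\sqrt n\,C\ge4\sqrt{dL/3},\qquad\sqrt n\,D\ge\sqrt{16dL/3+4b}\ge2\sqrt{dL/3}+\sqrt{3b},$$
where the last step is the Cauchy–Schwarz inequality $\sqrt{p^2+q^2}\ge\frac12p+\frac{\sqrt3}2q$. Adding the two bounds gives
$$\sqrt n\,(C+D)\ge\sqrt{12dL}+\sqrt{3b}=\sqrt n\,R.\qquad∎$$
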